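# Sharp Karp–Arrhenius Spectrum, Midpoint Entropy, and the Diffusion–Trapping Threshold for Entropic Transport Between Random Point Clouds

Claude

*Autonomous unpublished manuscript*

## Abstract

How large is the Arrhenius activation energy of Sinkhorn's algorithm between two independent point clouds, and at what regularization does it begin to control the convergence rate? We answer both questions for the squared-distance cost on the flat torus $\mathbb T^d$, $d\ge2$, with $n$ points sampled from each of two smooth positive densities $f,g$. Let $T$ be the optimal map from $f$ to $g$, let $\omega_d$ be the volume of the unit ball, and set
$$m_*:=\min_x\sqrt{f(x)\,g(Tx)},\qquad E_n:=\Big(\frac{\ln n}{2\,\omega_d\,m_*\,n}\Big)^{2/d}.$$

1. **Sharp Karp Spectrum (Theorem 6.1(b)):** The activation energy satisfies $E^*(C)/E_n\to1$ in probability. More generally, the Karp level $\nu_k$ with $k=n^{a+o(1)}\ge2$ and $0\le a<1$ is asymptotic to $(1-a)^{2/d}E_n$.
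2. **Diffusion–Trapping Threshold (Theorem 6.1(a),(c)):** We find the logarithmic asymptotics of the corresponding spectral gaps for every sequence $\varepsilon_n\in(0,1]$. The first gap is $\varepsilon\, n^{o(1)}$ down to $\varepsilon_c=dE_n/(2\ln n)$, and $e^{-(1+o(1))E_n/\varepsilon}$ below it. For uniform samples in dimension two, $\varepsilon_c=1/(2\pi n)$.
3. **Midpoint Entropy Inequality (Theorem 3.1):** The factor $2$ in $E_n$ comes from a displacement convexity inequality for plans of infinite mass whose displacement grows at most like a square root. It shows that a hole among the midpoints of matched pairs costs at least twice as much entropy as a hole in one sample.

## 1 Introduction

Let $f,g$ be smooth positive probability densities on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $d\ge2$. Draw $X_1,\dots,X_n$ from $f$ and $Y_1,\dots,Y_n$ from $g$, all independently, and put $C_{ij}=\operatorname{dist}(X_i,Y_j)^2$. The entropic plan between the empirical measures is $Q/n$, where
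$$Q_{ij}=\exp\big((u_i+v_j-C_{ij})/\varepsilon\big)$$
is doubly stochastic. The Sinkhorn Jacobian is $J=QQ^T$. Write $0=\gamma_1<\gamma_2\le\dots\le\gamma_n\le1$ for the eigenvalues of $I-J$, whose quadratic form is
$$\mathcal E(F)=\sum_{i,j}Q_{ij}\big(F_i-(Q^TF)_j\big)^2=\frac12\sum_{i,i'}J_{ii'}(F_i-F_{i'})^2.\tag{1}$$
The asymptotic convergence factor of the algorithm is $1-\gamma_2$ [10], and $\gamma_2$ also enters global iteration bounds [8].

Three lines of earlier work bear on these gaps:

- *A fixed cost matrix [5].* If the optimal permutation is unique, as it is here almost surely, Eriksson [5, Theorem 4.1] proves
$$\lim_{\varepsilon\to0^+}\big(-\varepsilon\ln\gamma_k\big)=\nu_k\qquad(2\le k\le n).\tag{2}$$
The *Karp levels* $\nu_2\ge\dots\ge\nu_n$ arise by repeatedly contracting minimum-mean cycles, which is the max-balancing procedure of Schneider and Schneider [14]. The *activation energy* is $E^*(C)=\nu_2$.
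- *The continuum and fine discretizations [1, 3, 16].* Berman obtains a parabolic limit of the iteration when the points resolve the length $\sqrt\varepsilon$. Chizat, Delalande and Vaškevičius obtain rates polynomial in $\varepsilon$ when a marginal has a regular density. Stromme uses the gap of a random geometric graph to control the empirical dual problem.
- *One random cloud [2, 13].* Penrose determines the longest edge of the minimal spanning tree. Caputo and Faggionato find a transition from diffusive to subdiffusive mixing for walks with explicit distance-dependent rates.

With two clouds, the weights $Q_{ij}$ depend on all the points through the potentials. To our knowledge, the following questions have not been addressed:

1. *Typical activation energy:* What are the asymptotics of $E^*(C)$ and of the next Karp levels, including the constant?
2. *Range of the Arrhenius law:* For which $\varepsilon=\varepsilon_n$ does (2) describe the gap as $n\to\infty$?

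Section 2 shows that the plan stays close to the smooth optimal map almost down to the sampling scale. Section 3 proves the midpoint inequality. Section 4 uses both to bound the barriers from above. Section 5 produces matching traps by deleting points. Section 6 assembles the main theorem.

**Notation.** By [4], there is a convex $\varphi_0$, unique up to a constant, such that $\varphi_0-|x|^2/2$ is periodic and $T=\nabla\varphi_0$ transports $f$ to $g$. It is smooth, $A:=D^2\varphi_0$ is positive definite, and $f=(g\circ T)\det A$. Put
$$m(x):=\sqrt{f(x)g(Tx)},\qquad \rho:=(\ln n/n)^{1/d},\qquad h:=\rho+\sqrt{\varepsilon\ln n},$$
and define $m_*$ and $E_n$ as in the abstract. Constants $c,K$ and those implicit in $\lesssim$ do not depend on $n$ or $\varepsilon$. "W.h.p." means with probability tending to one.

## 2 Large-Scale Stability of Optimal and Entropic Plans

Call a periodic measure $\mu$, of mass one per period, *$\ell$-close to $f$* if
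$$\Big|\mu(B)-\int_Bf\Big|\le\ell R^{d-1}$$
for all $R\ge\ell$ and all axis-parallel boxes $B$ with sides at most $R$. Writing a test function as the integral of its mixed derivative $\partial_1\cdots\partial_d\zeta$ gives, for $\zeta\in C_c^\infty$ and $R\ge\ell$,
$$\Big|\int\zeta\Big(\frac{x-x_0}R\Big)\,d(\mu-f)\Big|\lesssim_\zeta\ell R^{d-1}.\tag{3}$$

Let $\mathcal G_n$ be the event that the two empirical measures are $K_0\rho$-close to $f$ and $g$. It holds w.h.p. if $K_0$ is large. Indeed, Bernstein's inequality and a union bound over boxes with corners in $n^{-1}\mathbb Z^d$ bound the discrepancy by $K(R\rho)^{d/2}\le K\rho R^{d-1}$ for $\rho\le R\le1$. Larger boxes follow by periodicity.

Lift the samples periodically to $\mathbb R^d$, and call their points *rows* and *columns*. For a row $x$ and a column $y$, the reduced cost is
$$S(x,y):=|x-y|^2-u(x)-v(y)\ge0.$$
Each $Q_{ij}$ is the maximum of $e^{-S/\varepsilon}$ over lifts, and
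$$S(x,y')+S(x',y)=S(x,y)+S(x',y')+2\langle x-x',y-y'\rangle.\tag{4}$$
A pair is *visible* if $e^{-S/\varepsilon}\ge n^{-2}$. Entries with no visible lift have total mass at most $1/n$ in each row and column. Define on $\mathbb R^d$ and $\mathbb R^{2d}$
$$\varphi(x):=\tfrac12|x|^2-\tfrac12\min_{\text{columns }y}\big(|x-y|^2-v(y)\big),\qquad G(x,y):=2\big(\varphi(x)+\varphi^*(y)-\langle x,y\rangle\big).$$
The function $\varphi$ is convex. By the *graph* of a convex function we always mean the graph of its subdifferential.

Part (a) below is related to the large-scale regularity theory of Goldman, Huesmann and Otto [7]. We need it for two rough marginals and nonconstant densities, and prove it by Simon's scaling method [15].

**Theorem 2.1 (Large-Scale Stability).** *Fix $\alpha\in(0,1)$, and write $w(z):=y-Tx$ for $z=(x,y)$.*

(a) ***Optimal Plans:*** *Let $\psi$ be convex with $\psi-|x|^2/2$ periodic. Suppose that its graph $\Gamma$ carries a measure $\pi$, invariant under diagonal integer translations, whose marginals are $\ell$-close to $f$ and $g$. Then for $z,z'\in\Gamma$,*
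$$|w(z)|\lesssim\ell^{1-\alpha},\qquad|w(z)-w(z')|\lesssim\ell^{1-\alpha}|z-z'|^\alpha.\tag{5}$$

(b) ***Entropic Plans:*** *If the empirical measures are $O(\rho)$-close to $f$ and $g$, then the graph $\Gamma$ of $\varphi$ satisfies (5) with $\ell=h$. Moreover $\operatorname{dist}(\cdot,\Gamma)^2\le G$ everywhere, $G\le S$ on sample pairs, and for all $z,z'\in\mathbb R^{2d}$,*
$$|y-y'|\lesssim|x-x'|+h+\sqrt{G(z)}+\sqrt{G(z')}.\tag{6}$$
*The same bound holds with $|x-x'|$ and $|y-y'|$ exchanged.*

*Proof. Part (a).* Periodicity makes $w$ bounded on $\Gamma$, and $w$ is Lipschitz in $z$. Hence its $\alpha$-Hölder seminorm $M$ on $\Gamma$ satisfies $M\lesssim1$. Since $\nabla(\psi-\varphi_0)$ has mean zero, $\sup_\Gamma|w|\lesssim M$. It remains to prove $M\lesssim\ell^{1-\alpha}$.

Suppose that $M/\ell^{1-\alpha}\to\infty$ along a sequence. We pass to subsequences freely. By periodicity, choose $z_0,z_1\in\Gamma$ in a fixed bounded set with
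$$R:=|z_1-z_0|>0,\qquad|w(z_1)-w(z_0)|\ge\tfrac12MR^\alpha.$$
Put $t:=MR^{\alpha-1}$. The Lipschitz bound gives $t\lesssim1$. It follows that $\ell/R\to0$ and $\ell/(tR)\to0$.

*Case 1: $R$ is bounded below.* Every limit of $\nabla\psi$ transports $f$ to $g$. Uniqueness gives $\sup|w|\to0$, and so $M\to0$. By Arzelà–Ascoli, $w/M$ converges to a nonconstant continuous field $\nabla\Psi(x)$ with $\Psi$ periodic. For smooth periodic $\zeta$, (3) gives $\int[\zeta(y)-\zeta(Tx)]\,d\pi=O(\ell)=o(M)$ over one period. Therefore
$$\int\nabla\zeta(Tx)\cdot\nabla\Psi(x)\,f(x)\,dx=0.$$
By density we may take $\zeta=\Psi\circ T^{-1}$. Then $\int\langle A^{-1}\nabla\Psi,\nabla\Psi\rangle f=0$, a contradiction.

*Case 2: $R\to0$.* Write $z=z_0+R(\xi,\eta)$ and $W=(w-w(z_0))/(tR)$. On the rescaled graph, $W$ has Hölder seminorm at most $1$, vanishes at the origin, and has size at least $1/2$ at a point of the unit sphere. Also
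$$\eta=R^{-1}\big(T(x_0+R\xi)-Tx_0\big)+tW,$$
so $1+|\eta|\asymp1+|\xi|$.

The graphs converge to the graph of a finite convex function. The limit carries a plan whose marginals are positive multiples of Lebesgue measure, so this function is an entire Alexandrov solution of $\det D^2=\text{const}>0$. By the Jörgens–Calabi–Pogorelov theorem [6], every such solution is quadratic. As $W$ is sublinear, the limit graph is $\eta=A_0\xi$, where $A_0=\lim A(x_0)$. If $\lim t>0$, this forces $W\to0$, a contradiction.

If $t\to0$, then $W$ converges to a sublinear gradient field $W_\infty(\xi)$. For $\zeta\in C_c^\infty$, (3) and the smoothness of $g$ give
$$\int\Big[\zeta\Big(\frac{y-y_0}R\Big)-\zeta\Big(\frac{Tx-Tx_0}R\Big)\Big]d\pi=O\big(\ell R^{d-1}+R^d|w(z_0)|\big)=o(tR^d),$$
because $|w(z_0)|\lesssim M=tR^{1-\alpha}$. Dividing by $tR^d$ yields $\operatorname{div}(A_0^{-1}W_\infty)=0$. After a linear change of variables, the components of $W_\infty$ are harmonic. By Liouville's theorem $W_\infty=0$, again a contradiction.

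*Part (b).* On sample pairs,
$$S-G=\big[|x|^2-u(x)-2\varphi(x)\big]+\big[|y|^2-v(y)-2\varphi^*(y)\big],\tag{7}$$
and both brackets are nonnegative. For any $z=(x,y)$, Minty's theorem [12] gives $\bar z=(\bar x,\bar y)\in\Gamma$ with $\bar x+\bar y=x+y$. Adding the subgradient inequalities for $\varphi$ and $\varphi^*$ at $\bar z$ gives $G(z)\ge|z-\bar z|^2$.

The matrix $Q$ is a convex combination of at most $n^2$ permutation matrices, so some permutation consists of visible pairs. Projecting these pairs to $\Gamma$ moves them by at most $\sqrt{2\varepsilon\ln n}$. The resulting marginals are $O(h)$-close to $f$ and $g$, and Part (a) applies.

Taking $\alpha=1/2$ gives $|w(z)-w(z')|\le\delta|z-z'|+K_\delta h$ on $\Gamma$ for every $\delta>0$. Since $T$ is bi-Lipschitz, (6) follows on $\Gamma$, and then everywhere by projection. □

## 3 The Midpoint Entropy Inequality

Let $\theta(s)=s\ln s-s+1$. For a constant $m>0$ and a Radon measure $\mu$ on $\mathbb R^d$, put
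$$H_m(\mu):=\sup_{\zeta\in C_c}\Big\{\int\zeta\,d\mu-m\int(e^\zeta-1)\Big\}.$$
This is the Poisson rate function. It equals $m\int\theta(\mu(\xi)/m)\,d\xi$ if $\mu$ has a density $\mu(\xi)$, and $+\infty$ otherwise. The *$r$-components* of a closed set are its classes under finite chains with steps shorter than $r$.

Part (a) below is an infinite-mass form of McCann's displacement convexity [11]. The difficulty is to show that there is no boundary term at infinity. The geometric mean of Jacobians in the proof is the volume element of the calibration of Kim, McCann and Warren [9].

**Theorem 3.1 (Midpoint Entropy and Connectivity).** *Suppose that the graph of a finite convex function on $\mathbb R^d$, $d\ge2$, satisfies*
$$|\eta-\xi|\lesssim(1+|\xi|)^{1/2}.\tag{8}$$
*Let $\pi$ be a measure on this graph whose marginals satisfy $H_m(\mu)+H_m(\nu)\le\kappa<\infty$. Let $\sigma$ be the image of $\pi$ under $(\xi,\eta)\mapsto(\xi+\eta)/2$.*

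(a) ***Entropy Doubling:*** *We have $2H_m(\sigma)\le\kappa$. If $\kappa=0$, the graph is a translate of the diagonal.*

(b) ***Connectivity:*** *Every closed set $\Sigma\supseteq\operatorname{supp}\sigma$ has exactly one unbounded $r$-component. The bounded components have total $\sigma$-mass at most a constant depending only on $d,\kappa,r,m$, locally uniformly in $m$. There are none if $2m\omega_dr^d>\kappa$.*

*Proof. Part (a): Pointwise bounds.* Dividing $\pi$ by $m$, assume $m=1$. By Minty's theorem, the graph is $\{(p-q(p),p+q(p)):p\in\mathbb R^d\}$ with $q$ $1$-Lipschitz. The field $q$ is a gradient, since $p-q(p)$ is the proximal map at $2p$. Thus $N:=Dq$ is symmetric, with operator norm $\|N\|\le1$. Put
$$D_\pm:=\det(I\pm N),\qquad\Theta:=\sqrt{D_+}-\sqrt{D_-},\qquad\Lambda:=D_++D_--2.$$

The maps $p\mapsto p\mp q(p)$ are Lipschitz and onto, and almost every value has a single preimage. By the area formula, $\sigma$ has density $\sigma(p)=\mu(p-q)D_-=\nu(p+q)D_+$, and
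$$H_1(\mu)+H_1(\nu)=\int\mathcal I\,dp,\qquad\mathcal I:=D_++D_--2\sigma+2\sigma\ln\frac{\sigma}{\sqrt{D_+D_-}}.$$
Minimizing over $\sigma$, and using $D_+D_-=\det(I-N^2)\le1-\|N\|^2$, we get
$$\mathcal I\ge\Theta^2\ge\Lambda+\|N\|^2,\qquad\mathcal I\ge\Lambda+2\theta(\sigma).\tag{9}$$
In particular $\Theta\in L^2$. Both assertions follow from (9) once we know that $\Lambda$ is integrable with $\int\Lambda=0$.

*Part (a): Decay at infinity.* The function $\Lambda$ is a linear combination of minors of $Dq$ of order at least two. Minors are divergences, so for every cutoff $\chi$ and constant vector $q_0$,
$$|\Lambda|\lesssim\|N\|^2,\qquad\Big|\int\chi\Lambda\Big|\lesssim\int|\nabla\chi|\,|q-q_0|\,\|N\|.\tag{10}$$
Write $\langle\cdot\rangle_R$ for the average over $B_R$, $R\ge1$, and set $e(R):=\langle\|N\|^2\rangle_R^{1/2}$. Test $\|N\|^2\le\Theta^2-\Lambda$ against a squared cutoff and apply (10). This gives
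$$e(R)\lesssim R^{-d/2}+R^{-1}\langle|q-q_0|^2\rangle_{2R}^{1/2}.\tag{11}$$
By (8), $e(R)\lesssim R^{-1/2}$.

We claim that $e(R)\lesssim R^{-b}$ with $b>0$ implies $e(R)\lesssim R^{-b'}$, where $b'=\min(2b,d/2)$. Since $D_+-D_-=2\operatorname{div}q+O(\|N\|^3)$ and $|D_+-D_-|\lesssim|\Theta|$, we have $\langle|\operatorname{div}q|\rangle_R\lesssim R^{-b'}$. Let $\mathsf k$ be the gradient of the fundamental solution of the Laplacian, and put
$$\tilde q(p):=\int\big[\mathsf k(p-p')-\mathsf k(-p')\mathbf 1_{|p'|>1}\big]\operatorname{div}q(p')\,dp'.$$
On $B_R$, the region $|p'|<2R$ contributes a constant plus a function of mean size $O(R^{1-b'})$. The remaining dyadic annuli contribute a function with gradient $O(R^{-b'})$. The field $q-\tilde q$ is harmonic with mean oscillation $o(R)$ on $B_R$, hence constant. Therefore
$$\inf_{q_0}\langle|q-q_0|\rangle_R\lesssim R^{1-b'}.$$

Insert in (11) the interpolation inequality
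$$\langle|q-q_0|^2\rangle_{2R}^{1/2}\le\delta R\,e(2R)+K_\delta\langle|q-q_0|\rangle_{2R}.$$
For small $\delta$ we obtain $e(R)\le\frac12e(2R)+KR^{-b'}$. Iterating and using $e\le1$ proves the claim.

After finitely many steps $b=d/2$. Thus $N\in L^2$ and $\Lambda\in L^1$. For a cutoff $\chi$ between $B_R$ and $B_{2R}$, (10) and Poincaré's inequality give
$$\Big|\int\chi\Lambda\Big|\lesssim\|N\|_{L^2(\mathbb R^d)}\,\|N\|_{L^2(B_{2R}\setminus B_R)}\to0.$$
Hence $\int\Lambda=0$.

*Part (b).* Since $\theta(0)=1$, Part (a) gives $|\Sigma^c|\le\kappa/(2m)$.

Suppose that there are two unbounded components, and let $\Sigma_1$ be one of them. The complement of any ball is connected and meets both, so it contains a point equidistant from $\Sigma_1$ and $\Sigma\setminus\Sigma_1$. Such a point is at distance at least $r/2$ from $\Sigma$. This makes $|\Sigma^c|$ infinite, which is impossible.

If $U$ is a nonempty finite union of bounded components, then $(U+B_r)\setminus U\subset\Sigma^c$. The Brunn–Minkowski inequality gives
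$$\omega_dr^d+d\,\omega_d^{1/d}\,r\,|U|^{1-1/d}\le\kappa/(2m).$$
This excludes $U$ when $2m\omega_dr^d>\kappa$. In general it bounds the total volume of the bounded components, so an unbounded one exists. Finally, $s\le\theta(s)+e-1$ gives $\sigma(U)\le\kappa/2+(e-1)m|U|$. □

## 4 Upper Bound on the Barriers

In Sections 4 and 5 we work on $\mathcal G_n$ and in the *cold regime*
$$\beta:=\rho^2/\varepsilon\gtrsim\ln n.\tag{12}$$
Then $h\asymp\rho$. By (6), each row or column has $O(\ln n)$ visible partners, all within $O(\rho)$ of one another.

Call a pair *heavy* if $e^{-S/\varepsilon}\ge(\ln n)^{-2}$. Heavy pairs carry mass $1-o(1)$ in every row and column, and they satisfy $S=o(\rho^2)$. Both brackets in (7) are therefore $o(\rho^2)$, so
$$S=G+o(\rho^2)\quad\text{uniformly on all sample pairs.}\tag{13}$$

The *chart* at $z_0=(x_0,y_0)$ is
$$\xi=A(x_0)^{1/2}(x-x_0)/\rho,\qquad\eta=A(x_0)^{-1/2}(y-y_0)/\rho.$$
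Let $\mu_{z_0},\nu_{z_0}$ be the counting measures of the rows and columns in this chart, divided by $\ln n$. If $y_0-Tx_0\to0$, both samples have the same intensity on bounded parts of the chart:
$$nf(x)\,dx=(m(x_0)+o(1))\ln n\,d\xi,\qquad ng(y)\,dy=(m(x_0)+o(1))\ln n\,d\eta.\tag{14}$$

**Chart limits.** Take any sequence of configurations in $\mathcal G_n$, with centers $z_0$ within $O(\rho)$ of $\Gamma$. Along a subsequence:

- $m(x_0)$ converges to some $m\ge m_*$.
- In the chart, $\Gamma$ converges to the graph of a finite convex function satisfying (8), by (5) with $\alpha=1/2$.
- The heavy pairs, weighted by $Q_{ij}/\ln n$, converge vaguely to a measure $\pi$ on this graph.

The marginals of $\pi$ are the limits of $\mu_{z_0}$ and $\nu_{z_0}$, because by (6) a heavy pair has bounded $\xi$ exactly when it has bounded $\eta$.

**Theorem 4.1 (Barrier Bound).** *Assume (12). Let $k\ge2$ with $\ln k/\ln n\to a\in[0,1)$. Fix $r_0>0$ and $r>0$ with $2m_*\omega_dr^d>1-a$. Then w.h.p.*
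$$\gamma_k^{-1}\le(\ln n)^K\big(e^{\beta r^2}+e^{\beta r_0^2}\rho^{-2}k^{-2/d}\big).$$

*Proof.* Choose $\kappa$ with $1-a<\kappa<2m_*\omega_dr^d$. Tile the torus by cubic cells of side $\ell\in[L\rho,2L\rho]$, where $L$ is a large constant chosen below. Each cell contains $\asymp L^d\ln n$ rows. For a cell $D$ with center $x_D$, choose $y_D\in\rho\mathbb Z^d$ within $O(\rho)$ of $\partial\varphi(x_D)$, and put $z_D=(x_D,y_D)$. Let $D^+$ be the union of $D$ and its neighbors.

Enumerate a countable dense family $(\zeta_l,\zeta_l')$ in $C_c(\mathbb R^d)^2$, and set
$$I_l(z_0):=\int\zeta_l\,d\mu_{z_0}+\int\zeta'_l\,d\nu_{z_0}-m(x_0)\int\big(e^{\zeta_l}+e^{\zeta_l'}-2\big).$$
An *$r$-chain* is a sequence of heavy pairs in which consecutive pairs satisfy $\langle x-x',y-y'\rangle<r^2\rho^2$. This holds whenever their chart midpoints $p,p'$ satisfy $|p-p'|<r$, since
$$\rho^{-2}\langle x-x',y-y'\rangle=\langle\xi-\xi',\eta-\eta'\rangle\le|p-p'|^2.$$
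Two rows are *$(r,R)$-linked* at $D$ if they are joined by an $r$-chain whose rows stay within $R\rho$ of $x_D$.

*Step 1: A finite test for connectivity.* We claim that there is an integer $R$ such that, for large $n$, every cell satisfies the following.

(i) If $\max_{l\le R}I_l(z_D)\le\kappa$, any two rows of $D$ are $(r,R)$-linked.

(ii) If $\max_{l\le R}I_l(z_D)\le2$, some set of pairwise $(r_0,R)$-linked rows contains more than half of the rows of each cell in $D^+$.

Otherwise take counterexamples with $R,n\to\infty$ and pass to a chart limit. Its entropy $H_m(\mu)+H_m(\nu)$ is at most $\kappa$ in case (i) and at most $2$ in case (ii). Every point of $\operatorname{supp}\sigma$ is a limit of midpoints of heavy pairs.

In case (i), choose a heavy pair at each of the two unlinked rows, and let $p,p'$ be the limits of their midpoints. By Theorem 3.1(b), $\operatorname{supp}\sigma\cup\{p,p'\}$ has a single $r$-component. Approximating a finite chain from $p$ to $p'$ links the two rows, a contradiction.

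In case (ii), let $\Sigma_\infty$ be the unbounded $r_0$-component of $\operatorname{supp}\sigma$. The others have mass at most a constant $M$ independent of $L$. Take a closed ball $B$ containing the midpoints of all heavy pairs with row in $D^+$. Cover $\Sigma_\infty\cap B$ by finitely many open balls of radius $r_0/2$ centered in $\Sigma_\infty$, and call their union $O$.

For large $n$, heavy pairs with midpoint in $O$ are pairwise joined by $r_0$-chains of bounded range. Since $B\setminus O$ is compact with $\sigma(B\setminus O)\le M$, all but $(M+o(1))\ln n$ rows of $D^+$ belong to such a pair. For $L$ large in terms of $M$, this contradicts the failure of (ii).

*Step 2: Few cells fail the test.* Choose $\alpha\in(0,1)$ with $1+2\alpha-\kappa<a$. By (5), $|y_D-Tx_D|\lesssim\rho^{1-\alpha}$. All the centers $z_D$ therefore lie in a deterministic set of $O(n^{1+\alpha})$ candidates.

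For each candidate $z_0$ and each $l\le R$, independence and (14) give $\mathbb E\,n^{I_l(z_0)}\le n^{o(1)}$, uniformly. Hence $\mathbb P(I_l(z_0)>t)\le n^{-t+o(1)}$. W.h.p., every cell satisfies the hypothesis of (ii), and the *bad* cells, which violate the hypothesis of (i), contain at most $n^{1+2\alpha-\kappa}$ rows. Let $k'$ be $k$ minus the number of these rows. That number is zero if $a=0$ and $o(k)$ otherwise, so $k'\ge\max(2,k/2)$.

*Step 3: A two-scale Poincaré inequality.* By (4), for consecutive pairs of an $r$-chain, one of the two crossing entries of $Q$ is at least $(\ln n)^{-2}e^{-\beta r^2}$. Linked rows are thus joined by a path of $O(\ln n)$ entries of at least this size. The regions used by different cells have bounded overlap.

Let $F$ vanish on the bad cells. Write $\bar F_D$ for its mean on $D$ and $\tilde F_D$ for a median. A median lies within the range of $F$ on any majority of the rows. So (1), (i) and (ii) give
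$$\sum_D(\operatorname{osc}_DF)^2\le(\ln n)^Ke^{\beta r^2}\mathcal E(F),\qquad\|\nabla\tilde F\|^2:=\sum_{D\sim D'}(\tilde F_D-\tilde F_{D'})^2\le(\ln n)^Ke^{\beta r_0^2}\mathcal E(F).$$

Require also that $\bar F$ be orthogonal to the first $k'-1$ Laplacian eigenvectors of the discrete torus of cells. The next eigenvalue is $\gtrsim\rho^2k^{2/d}$. Projecting onto the complement of these eigenvectors gives
$$\|\bar F\|\le\|\bar F-\tilde F\|+K\rho^{-1}k^{-1/d}\|\nabla\tilde F\|.$$
We also have $|\bar F_D-\tilde F_D|\le\operatorname{osc}_DF$ and
$$\|F\|^2\lesssim\ln n\,\Big(\|\bar F\|^2+\sum_D(\operatorname{osc}_DF)^2\Big).$$
We have imposed $k-1$ linear conditions on $F$, so Courant–Fischer completes the proof. □

## 5 Traps by Deletion

Call an entry of $Q$ *$r$-slow* if $1-Q_{ij}\le e^{-\beta r^2}$. For large $n$, distinct slow entries lie in distinct rows. We look for a pair that is isolated in both clouds. The two holes must be aligned with the local displacement of the plan, which depends on the whole sample. We achieve this by starting from a pair that is already matched and deleting its neighbors.

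A sequence of heavy pairs $z_0$ is *flat* if $\mu_{z_0}-m(x_0)\,d\xi$ and $\nu_{z_0}-m(x_0)\,d\eta$ tend vaguely to zero. Fix $\kappa\in(0,1)$ and put $s=\lfloor\frac\kappa2\ln n\rfloor$. *Deletion at $z_0$* removes the $s$ rows other than $x_0$ with least $|\xi|$, and the $s$ columns other than $y_0$ with least $|\eta|$. Primes denote the objects of the remaining problem, at the same $\varepsilon$.

**Theorem 5.1 (Deletion and Abundance of Traps).** *Assume (12).*

(a) ***Deletion Creates a Trap:*** *Take configurations in $\mathcal G_n$ with flat heavy pairs $z_0$, and define $r$ by $2m(x_0)\omega_dr^d=\kappa$. Then*
$$1-Q'(x_0,y_0)\le e^{-\beta(r^2-o(1))}.$$
*For fixed $0<r_2<r_1$ and large $n$, the number of $r_1$-slow entries of $Q'$ exceeds the number of $r_2$-slow entries of $Q$ by at most $(\ln n)^2$.*

(b) ***Abundance:*** *If $k\le n^{a+o(1)}$ with $a\in[0,1)$, and $0<2m_*\omega_dr_2^d<1-a$, then w.h.p. $Q$ has at least $k$ entries that are $r_2$-slow.*

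*Proof. Part (a).* It suffices to argue along subsequences, so assume that $r$ converges. The reduced empirical measures are still $O(\rho)$-close to $f$ and $g$. Thus (5), (6) and (13) hold for the primed problem too.

By flatness and Theorem 3.1(a), $\Gamma$ converges in the chart to a translate of the diagonal. It is the diagonal itself, because $z_0$ is heavy. By (13),
$$S=\rho^2\big(|\xi-\eta|^2+o(1)\big)\quad\text{on bounded parts of the chart.}\tag{15}$$
Call $x_0$, $y_0$ and the deleted points *inner*, and all other points *outer*. Inner points have chart radius at most $r+o(1)$, and outer points at least $r-o(1)$. By (15), a heavy pair joining the two classes lies at radius $r+o(1)$, where there are $o(\ln n)$ points. So the total $Q$-mass between inner and outer points is $o(\ln n)$.

*Step 1: A flux identity.* Put $U=u'-u$ and $V=v-v'$. Then
$$Q'_{ij}=Q_{ij}e^{(U_i-V_j)/\varepsilon},\qquad V_j-U_i=S'-S.$$
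For $t\in\mathbb R$, let $\mathcal A$ be the set of outer rows with $U>t$, and $\mathcal B$ the set of outer columns with $V>t$. The marginal constraints give
$$\begin{aligned}\Phi(t)&:=\sum_{i,j\text{ outer}}(Q'_{ij}-Q_{ij})\big(\mathbf 1_{\mathcal A}(i)-\mathbf 1_{\mathcal B}(j)\big)\\&=Q(\mathcal A,\text{inner})-Q'(\mathcal A,y_0)-Q(\text{inner},\mathcal B)+Q'(x_0,\mathcal B).\end{aligned}\tag{16}$$
Every term of the sum is nonnegative. The second line shows that $\Phi(t)=o(\ln n)$ uniformly in $t$.

*Step 2: The potentials barely change near the hole.* Let $\psi$ be a convex function whose graph is $\Gamma'$ in the chart. Set
$$\hat U(\xi):=|\xi|^2-2\psi(\xi),\qquad\hat V(\eta):=2\psi^*(\eta)-|\eta|^2.$$
By (13) and (15), on bounded sets $U/\rho^2$ and $V/\rho^2$ agree with $\hat U$ and $\hat V$, up to a common constant and $o(1)$. The function $\Delta(\xi):=\hat V(\xi)-\hat U(\xi)\ge0$ is $G'/\rho^2$ at the chart point $(\xi,\xi)$.

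We claim that $\Delta\to0$ uniformly on bounded subsets of $\{|\xi|\ge r\}$. Suppose that $\Delta(\xi_1)\ge\delta>0$ at a bounded sequence of such points. Apply (6) to $(\xi_1,\xi_1)$ and points of $\Gamma'$. It shows that $\hat U$ and $\hat V$ are $O(1+\sqrt{\Delta(\xi_1)})$-Lipschitz on $B_1(\xi_1)$. On a ball about $\xi_1$ of fixed small radius, each therefore varies by at most $\Delta(\xi_1)/4$.

By flatness, the heavy outer pairs with both ends in this ball have $Q$-mass $\gtrsim\ln n$. They all satisfy $U_i\le t<V_j$ for one common $t$. They also satisfy $V_j-U_i\ge\delta\rho^2/3$, so $Q'_{ij}\le Q_{ij}/2$. Hence $\Phi(t)\gtrsim\ln n$, contradicting Step 1.

The claim shows that $\Gamma'$ passes within $O(\rho)$ of $z_0$, and that every limit of $\psi$ has $\xi\in\partial\psi(\xi)$ for $|\xi|\ge r$. This region is connected because $d\ge2$. After fixing the additive constant in $(u',v')$,
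$$U,V=o(\rho^2)\quad\text{at outer points in every bounded part of the chart.}\tag{17}$$

*Step 3: The potentials barely change at any outer point.* Call the chart ball $B_R$ the *window*, where $R$ is a large constant. By (6), a pair with one inner end and one end outside the window has $S\ge cR^2\rho^2$. The same holds for $S'$ where it is defined. By (12), after decreasing $c$,
$$\text{the total $Q$-mass and $Q'$-mass of such pairs is at most }e^{-c\beta R^2}.\tag{18}$$

On the other hand, the pairs with $S\le K_1\rho^2$ form a connected graph, for a constant $K_1$ independent of $R$. Indeed, every cube of side $K\rho$ contains a row. By (4) and (6), heavy pairs whose rows lie in the same or adjacent cubes have crossing costs $O(\rho^2)$.

Suppose that $U$ or $V$ exceeds $\delta\rho^2$ at an outer point. Follow a path in this graph from that point until it first enters the window. The path has at most $2n$ edges, and for large $R$ all its vertices are outer. By (17), one of its edges crosses a level $t\ge\delta\rho^2/2$ with $|U_i-V_j|\ge\delta\rho^2/(4n)$. That edge alone gives
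$$\Phi(t)\ge e^{-K_1\beta}\big(1-e^{-\delta\beta/(4n)}\big)\ge e^{-K_2\beta},$$
with $K_2$ independent of $R$. But $\mathcal A$ and $\mathcal B$ avoid the window, so (16) and (18) give $\Phi(t)\le e^{-c\beta R^2}$. This is impossible for large $R$.

Values below $-\delta\rho^2$ are excluded in the same way, using sublevel sets. Hence $U,V=o(\rho^2)$ at all outer points, and
$$Q'_{ij}=Q_{ij}\,e^{o(\beta)}\quad\text{uniformly over outer pairs.}\tag{19}$$

*Step 4: Conclusion.* For outer $x,y$ in the window, (4), (15) and (17) give
$$S'(x_0,y)+S'(x,y_0)\ge\rho^2\big(|\xi-\eta|^2+2\langle\xi,\eta\rangle-o(1)\big)\ge\rho^2\big(2r^2-o(1)\big).$$
The row $x_0$ and the column $y_0$ have the same mass outside their common entry. Therefore
$$\big(1-Q'(x_0,y_0)\big)^2=\sum_{x,y\text{ outer}}Q'(x_0,y)\,Q'(x,y_0)\le e^{-\beta(2r^2-o(1))}+2e^{-c\beta R^2}.$$
For large $R$ this is the first assertion.

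Now let $(i,j)$ be $r_1$-slow for $Q'$, with $i$ outside the window. By (18), $j$ is outer. By (18) and (19), for large $R$,
$$1-Q_{ij}\le e^{-\beta(r_1^2-o(1))}+e^{-c\beta R^2}\le e^{-\beta r_2^2}.$$
The window contains only $O(\ln n)$ rows, which proves the second assertion.

*Part (b).* Choose $r_1>r_2$, $\kappa<1-a$ and a cube $O\subset\mathbb T^d$ with $2\omega_dr_1^d\sup_Om<\kappa$.

Rescale the first sample about $X_i$ by $\rho$, and divide its counting measure by $\ln n$. By the law of large numbers, the result is within $o(1)$ of $f(X_i)$ times Lebesgue measure, in probability and in a fixed metric for vague convergence. The same holds about $Y_j$ with $g(Y_j)$. So for a deterministic $\delta_n\to0$, w.h.p. all but $o(n)$ points have this property with error at most $\delta_n$.

Call a heavy pair *admissible* if both ends have this property and its row lies in $O$. The exceptional rows and columns carry mass $o(n)$, so w.h.p. there are at least $cn$ admissible pairs. By (5) and (14), every sequence of admissible pairs is flat. Part (a) therefore holds uniformly over admissible pairs.

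Let $\mathcal F$ be the event that $\mathcal G_n$ holds, there are at least $cn$ admissible pairs, and $Q$ has fewer than $k$ entries that are $r_2$-slow. Let $Z$ count the admissible pairs whose deletion removes exactly the last $s$ labels of each sample. By exchangeability,
$$cn\,\mathbb P(\mathcal F)\le\binom ns^2\,\mathbb E[Z\mathbf 1_{\mathcal F}].$$

Condition on the first $n-s$ points of both samples. These determine $Q'$. If $Z\mathbf 1_{\mathcal F}>0$, then by Part (a), $Q'$ has at most $k+(\ln n)^2$ entries that are $r_1$-slow, and each pair counted by $Z$ is one of them. For a given entry to be counted, the last $s$ points of each sample must fall in its chart balls of radius $r+o(1)$. By (14), each ball has probability at most $\lambda/n$, where $\lambda=(\kappa/2+o(1))\ln n$. Since $\binom ns(\lambda/n)^s\le\lambda^s/s!\le e^\lambda$,
$$cn\,\mathbb P(\mathcal F)\le\big(k+(\ln n)^2\big)e^{2\lambda}\le n^{a+\kappa+o(1)}=o(n).$$
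Thus $\mathbb P(\mathcal F)\to0$. □

## 6 The Sharp Spectrum and the Diffusion–Trapping Threshold

**Theorem 6.1 (Sharp Karp–Arrhenius Spectrum of Two Random Clouds).** *Let $d\ge2$, and take independent $n$-point samples from smooth positive densities $f,g$ on $\mathbb T^d$, with squared-distance cost. Let $k=k_n\ge2$ satisfy $\ln k/\ln n\to a\in[0,1)$.*

(a) ***All Regularizations:*** *For every deterministic sequence $\varepsilon=\varepsilon_n\in(0,1]$,*
$$-\ln\gamma_k=\max\Big\{\ln\frac1{\varepsilon k^{2/d}},\ (1-a)^{2/d}\frac{E_n}\varepsilon\Big\}+o_{\mathbb P}\Big(\ln n+\frac{E_n}\varepsilon\Big).\tag{20}$$

(b) ***Karp Levels and Activation Energy:*** *In probability, $\nu_k/E_n\to(1-a)^{2/d}$. In particular,*
$$\frac{n\,\omega_d\,E^*(C)^{d/2}}{\ln n}\longrightarrow\frac1{2\min_x\sqrt{f(x)g(Tx)}}.\tag{21}$$

(c) ***Sharp Threshold:*** *Let $\varepsilon_c=dE_n/(2\ln n)$. Then*
$$\gamma_2=\begin{cases}\varepsilon\,n^{o_{\mathbb P}(1)},&\varepsilon_c\le\varepsilon\le1,\\[2pt]\exp\big(-(1+o_{\mathbb P}(1))E_n/\varepsilon\big),&0<\varepsilon\le\varepsilon_c.\end{cases}$$

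*Proof. Part (a): Test functions.* Work on $\mathcal G_n$. If $F_1,\dots,F_k$ have disjoint supports, then (1) gives $\mathcal E(\sum c_lF_l)\le2\sum c_l^2\mathcal E(F_l)$. Hence
$$\gamma_k\le2\max_l\mathcal E(F_l)/\|F_l\|^2.\tag{22}$$
By (6), each row of $J$ puts mass at most $2/n$ beyond distance $Kh$. Take tent functions on $k$ disjoint cubes of side $\asymp k^{-1/d}\gg\rho$. Each has squared norm $\asymp n/k$ and energy $\lesssim(n/k)(h^2k^{2/d}+1/n)$. Since $h^2\ge1/n$,
$$\gamma_k\lesssim\min\{1,h^2k^{2/d}\}.\tag{23}$$
By passing to subsequences, we may assume that either (12) holds or $\varepsilon\ln n/\rho^2\to\infty$.

*Part (a): Cold regime.* If $(i,j)$ is $r_2$-slow, the indicator of row $i$ has energy $1-J_{ii}\le1-Q_{ij}^2\le2e^{-\beta r_2^2}$. By (22), (23) and Theorems 4.1 and 5.1(b), w.h.p.
$$\max\Big\{\ln\frac1{\rho^2k^{2/d}},\,\beta r_2^2\Big\}-O(1)\le-\ln\gamma_k\le\max\Big\{\ln\frac1{\rho^2k^{2/d}}+\beta r_0^2,\,\beta r^2\Big\}+o(\beta),$$
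whenever $r_0>0$ and $0<r_2^d<(1-a)/(2m_*\omega_d)<r^d$. Let $r_0\to0$, and let $r$ and $r_2$ tend to their common critical value. Since $\beta\asymp E_n/\varepsilon$ and $\ln(\rho^2/\varepsilon)=o(\beta)$, this proves (20).

*Part (a): Remaining regime.* Now $h^2\asymp\varepsilon\ln n$ and $E_n/\varepsilon=o(\ln n)$. It suffices to match (23) within a factor $n^{o(1)}$. Use cells of side $\ell\asymp\max\{\sqrt{\rho h},h/\ln n\}$, so that $\rho\ll\ell\ll h$ and $\ell\to0$.

Let $i,i'$ lie in the same or adjacent cells, and let $j,j'$ be visible partners of $i,i'$ respectively. By (6), the inner product in (4) is $O(\ell h)=o(\varepsilon\ln n)$. Thus $Q_{ij'}Q_{i'j}\ge n^{-o(1)}Q_{ij}Q_{i'j'}$. Each row has $O(nh^d)$ visible partners, so Cauchy–Schwarz gives
$$J_{ii'}^2=\sum_{j,j'}Q_{ij}Q_{i'j}Q_{ij'}Q_{i'j'}\ge n^{-o(1)}\sum_{j\text{ visible}}Q_{ij}^2\sum_{j'\text{ visible}}Q_{i'j'}^2\ge n^{-o(1)}(n\ell^d)^{-2}.$$
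Each cell has $\asymp n\ell^d$ rows. With $\bar F$ the vector of cell means, it follows that
$$\mathcal E(F)\ge n^{-o(1)}\Big(\sum_D\sum_{i\in D}(F_i-\bar F_D)^2+n\ell^d\|\nabla\bar F\|^2\Big).$$
Require $\bar F$ to be orthogonal to the first $\min\{k-1,\ell^{-d}\}$ eigenvectors of the discrete torus. Courant–Fischer then gives $\gamma_k\ge n^{-o(1)}\min\{1,\ell^2k^{2/d}\}$, as required.

*Part (b).* For each $n$, the limit (2) holds almost surely. Choose a deterministic $\varepsilon_n$ so small that
$$\mathbb P\big(|\varepsilon_n\ln\gamma_k+\nu_k|>E_n/n\big)<1/n\qquad\text{and}\qquad\varepsilon_n\ln(n/\varepsilon_n)=o(E_n).$$
Multiplying (20) by $\varepsilon_n/E_n$ gives the result.

*Part (c).* Take $k=2$ and write $\varepsilon=\tau\varepsilon_c$. The two terms in (20) are $(2/d+o(1))\ln n-\ln\tau$ and $(2/d)\tau^{-1}\ln n$. Up to the error in (20), the first dominates when $\varepsilon_c\le\varepsilon\le1$, and the second when $\varepsilon\le\varepsilon_c$. □

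### 6.1 Benchmarks and scope

- *Uniform samples in dimension two.* Here $E^*(C)\sim\ln n/(2\pi n)$. For $\varepsilon=\tau/(2\pi n)$ with fixed $\tau>0$, and $k$ as in the theorem,
$$\gamma_k=(k/n)^{\max\{1,\,1/\tau\}}\,n^{o_{\mathbb P}(1)}.$$
Below the threshold, the exponent of the low spectrum varies continuously with the regularization.
- *One cloud against two.* If a uniform sample is transported to itself, the cost matrix is symmetric and the cut-balanced potential of [5] vanishes. Then $E^*(C)$ is the squared longest edge of the minimal spanning tree, which is asymptotic to $(\ln n/(\omega_dn))^{2/d}$ [13]. By (21), taking an independent second sample multiplies the activation energy by $2^{-2/d}$.
- *Unequal densities.* If $g=f$, then $m_*=\min f$. If $g$ is uniform, then $m_*=\sqrt{\min f}$. In general, the constant depends on which regions the optimal map pairs.

The theorem determines the gaps on a logarithmic scale. It does not give prefactors or the fluctuations of $E^*(C)$, and it does not cover $d=1$, unequal sample sizes, or domains with boundary. The proofs are analytic and have not been checked numerically or by a proof assistant.
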